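# Optimal Learning Over Multi-Task Networks Without Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents in an adaptive network rarely know how their objectives relate to those of their neighbors. The usual remedy is to test which neighbors share an objective and to cut the other links, which requires separated clusters. We show that no such test is needed. In the proposed strategy, each agent regresses its own local iterates on the messages of its neighbors. We consider strongly convex costs whose minimizers follow slow random walks with arbitrary, unknown correlations. To first order in the drift, the network does at least as well as the centralized Kalman filter does in the least favorable drift model that agrees with the true one on the links. This guarantee is exactly minimax, even among centralized estimators. Moreover, every agent in a connected cluster attains the optimal mean-square deviation of a fusion center that knows the cluster. This holds without any separation condition, and even if all other agents are malicious. The guarantees concern time averages, and we prove that they cannot hold at every instant.

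## I. Introduction

Diffusion strategies allow networked agents to learn from streaming data and to track drifting models through local exchanges [2]. When the agents pursue different objectives, the benefit of cooperation depends on how these objectives are related. Multi-task strategies usually take the relation as given, in the form of clusters, smoothness priors, or linear constraints [3].

Zhao and Sayed [1] asked whether agents can discover the relation for themselves. Their scheme runs two recursions. The first supplies a statistic that is compared with a threshold on each link, and the second diffuses over the links that pass. Using a Gaussian approximation of the iterates, they found that both error probabilities decay exponentially in the inverse step-size. Their analysis takes the minimizers to be fixed, and the threshold must lie below their unknown squared separation. Later clustering schemes also depend on a gap between clusters [4], [5]. The underlying question remains: how much accuracy must an adaptive network lose because it does not know how its tasks are related?

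Several works avoid explicit tests by adapting the combination weights [6]–[8]. Their guarantees compare with non-cooperative learning [8] or, under simplifying approximations, with a few strategies run in parallel [7]. Gap-free oracle bounds are known for centralized batch estimation of many high-dimensional means [9]. Closest to our method is the work of Kearns, Roth, and Ryu [10], sharpened in [11], and the agreement protocols of [12]. These works show that regressing on the predictions of others can aggregate information, and we borrow that idea. Their agents, however, all predict the same label. Learning from neighbors about a changing state is studied in [13], [14], again for one common state. There, individually optimal behavior can be inefficient when the rate of change is held fixed.

In this article the agents have different, drifting objectives, and we determine the answer to first order in the drift. There are three main results.

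1. For every topology and every correlation among the drifts, one fixed strategy attains an explicit error level. No estimator, centralized or not, can guarantee a lower level from the statistics of neighboring pairs (Theorem 1).
2. Ignorance of the clusters costs nothing to first order. Each agent matches the optimal cluster-aware fusion center, whatever the agents outside its cluster do (Theorem 2).
3. Such guarantees necessarily concern time averages (Theorem 3).

To our knowledge, neither of the first two results was available, even for quadratic costs. The strategy relays nothing, and the memory and traffic of an agent depend only on its degree and the dimension. The main step of the analysis shows that agents who merely keep their own regret small emulate every centralized recursion whose gain is a ratio of two graph-supported matrices. Such a gain is generally dense.

*Notation*: We write $\|x\|_\Sigma^2=x^{\mathsf T}\Sigma x$, use $\|\cdot\|$ for the Euclidean and spectral norms, and use $\succeq$ for the semidefinite order. For a random sequence $f_t$, let
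$$[\![f]\!]_\Sigma^2=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|f_t\|_\Sigma^2,\qquad [\![f]\!]=[\![f]\!]_I .$$
For $\Sigma\succeq0$, this quantity obeys the triangle inequality.

## II. Problem Formulation

Consider $N$ agents on an undirected graph. The neighborhood $\mathcal N_k$ of agent $k$ includes $k$. At iteration $i\ge0$, agent $k$ has a cost $J_{k,i}:\mathbb R^M\to\mathbb R$ with minimizer $w^o_{k,i}$, and it obtains one stochastic gradient of this cost.

A set $\mathcal S$ of $n$ *regular* agents runs the algorithm and satisfies the assumptions of Section III. The remaining agents are *outsiders*. The algorithm does not depend on $\mathcal S$, so our results hold for all admissible choices of $\mathcal S$ at once. Vectors without an agent index are stacked over $\mathcal S$.

If $\hat w_i$ collects the estimates in use at iteration $i$, we measure performance by
$$\mathrm{MSD}(\Sigma)=[\![w^o-\hat w]\!]_\Sigma^2,\qquad \mathrm{MSD}_k=[\![w^o_k-\hat w_k]\!]^2 .$$

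**Definition 1 (Cluster).** A cluster is a connected set of agents whose minimizers coincide at all times.

**Definition 2 (Local matrices).** A matrix with $M\times M$ blocks indexed by $\mathcal S$ is *local* if its $(k,\ell)$ block vanishes whenever $\ell\notin\mathcal N_k$. Two such block matrices are *link-equivalent* if their $(k,\ell)$ blocks agree whenever $\ell\in\mathcal N_k$.

## III. Models and Assumptions

Let $\mathbb F_i$ contain the costs at iteration $i$ and everything observed or sent before that iteration. Agent $k$ queries its gradient at an $\mathbb F_i$-measurable point $y_{k,i}$ and receives
$$\widehat{\nabla J}_{k,i}=\nabla J_{k,i}(y_{k,i})+s_{k,i}.$$
Put $\tilde y_i=w_i^o-y_i$ and $q_i=w^o_{i+1}-w^o_i$. A small parameter $\mu$ sets the speed of the drift, and the constants below do not depend on it. The first two assumptions follow those of [1] for the case without prior cluster information.

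**Assumption 1 (Costs).** For $k\in\mathcal S$, we have $\lambda_LI\preceq\nabla^2J_{k,i}\preceq\lambda_UI$ with $\lambda_L>0$, and $\nabla^2J_{k,i}$ is $\kappa_H$-Lipschitz. The matrix $H_k=\nabla^2J_{k,i}(w^o_{k,i})$ is deterministic and does not depend on $i$.

**Assumption 2 (Gradient noise).** Given $\mathbb F_i$, the vectors $s_{k,i}$, $k\in\mathcal S$, have zero mean and are mutually uncorrelated. For some $R_k\succ0$ and $0<\gamma\le4$,
$$\mathbb E[\|s_{k,i}\|^4\mid\mathbb F_i]\le\alpha^2\|\tilde y_{k,i}\|^4+\sigma_s^4,\qquad \big\|\mathbb E[s_{k,i}s_{k,i}^{\mathsf T}\mid\mathbb F_i]-R_k\big\|\le\kappa_s\|\tilde y_{k,i}\|^\gamma .$$

**Assumption 3 (Drift).** We have $\mathbb E\|w_0^o\|^4<\infty$ and, for some $\Gamma\succeq0$,
$$\mathbb E[q_i\mid\mathbb F_i,s_i]=0,\qquad \mathbb E\,q_iq_i^{\mathsf T}=\mu^2\Gamma,\qquad \mathbb E[\|q_i\|^4\mid\mathbb F_i]\le\sigma_q^4\mu^4 .$$

**Assumption 4 (Outsiders).** Messages that outsiders send before iteration $i$ are $\mathbb F_i$-measurable, and their mean squares grow at most polynomially with $i$.

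Outsiders may therefore collude, know the true minimizers and all past data, and send different messages to different neighbors. No structure is imposed on $\Gamma$. The agents do not know $\Gamma$, $H_k$, or $R_k$.

Introduce the information matrices
$$W_k=H_kR_k^{-1}H_k,\qquad W=\mathrm{diag}\{W_k\}.$$
For mean-square-error costs, $\mathrm{MSD}(W)$ is the sum of the agents' misadjustments. Let
$$P(\Gamma,W)=W^{-1/2}\big(W^{1/2}\Gamma W^{1/2}\big)^{1/2}W^{-1/2},\tag{1}$$
which is the unique positive semidefinite solution of $PWP=\Gamma$.

Our lower bounds use the *Gaussian model*. In it, $J_{k,i}(w)=\frac12\|w-w^o_{k,i}\|^2_{H_k}$, $w_0^o=0$, and all $s_{k,i}$ and $q_i$ are independent Gaussian vectors with covariances $R_k$ and $\mu^2\Gamma$. The optimal centralized error covariance in this model is $\mu P(\Gamma,W)$ to first order (Lemma 5).

**Definition 3 (Link value).**
$$\mathcal V(\Gamma)=\max\big\{\mathrm{Tr}\big(WP(\Gamma',W)\big):\ \Gamma'\succeq0\text{ is link-equivalent to }\Gamma\big\}.\tag{2}$$

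The feasible set is compact, so the maximum is attained.

## IV. Proposed Algorithm and Main Results

We keep the two-recursion structure of [1] and replace the test by a regression. The first recursion is non-cooperative:
$$y_{k,i+1}=y_{k,i}-\nu\,\widehat{\nabla J}_{k,i}.\tag{3}$$
Time is divided into blocks of $\tau$ iterations, with block $t\ge0$ starting at iteration $t\tau$. Let $z_{k,t}$ be the average of $y_{k,i}$ over block $t$, and let $x_{k,t}$ be the estimate that agent $k$ uses throughout that block.

At the end of the block, each agent sends $(x_{k,t},z_{k,t})$ to its neighbors. For every $\ell\in\mathcal N_k$, agent $k$ keeps smoothed copies of what it receives:
$$\bar x_{\ell,t+1}=(1-\beta)\bar x_{\ell,t}+\beta x_{\ell,t},\qquad \bar z_{\ell,t+1}=(1-\beta)\bar z_{\ell,t}+\beta z_{\ell,t}.\tag{4}$$
It then predicts its own next block average from the regressor
$$\phi_{k,t}=\mathrm{col}\{x_{\ell,t-1},\,\bar x_{\ell,t},\,\bar z_{\ell,t};\ \ell\in\mathcal N_k\},$$
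using the recursive least-squares rule of Vovk, Azoury, and Warmuth [15], [16]:
$$x_{k,t}=\bar z_{k,t}+\Big[\sum_{j<t}(z_{k,j}-\bar z_{k,j})\phi_{k,j}^{\mathsf T}\Big]\Big[I+\sum_{j\le t}\phi_{k,j}\phi_{k,j}^{\mathsf T}\Big]^{-1}\phi_{k,t}.\tag{5}$$

> **Learning over multi-task networks by local regression**
>
> Initialization: $y_{k,0}=x_{k,-1}=\bar x_{k,0}=\bar z_{k,0}=0$.
>
> For each block $t\ge0$, every agent $k$ does the following.
> 1. Compute $x_{k,t}$ from (5) and use it as the current estimate.
> 2. Run (3) for $\tau$ iterations and form $z_{k,t}$.
> 3. Exchange $(x_{k,t},z_{k,t})$ with the neighbors and update (4).

We choose
$$\nu=\mu^{4/7},\qquad \tau=\lceil\mu^{-6/7}\rceil,\qquad \beta=\mu^{1/8}.\tag{6}$$
Only the order of magnitude of the drift is needed, since constant factors can be absorbed into $\Gamma$.

**Theorem 1 (Minimax optimality).** Under Assumptions 1–4 and the choice (6),
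$$\limsup_{\mu\to0}\ \mu^{-1}\mathrm{MSD}(W)\le\mathcal V(\Gamma).\tag{7}$$
Conversely, let $\Gamma'$ attain the maximum in (2). In the Gaussian model with drift matrix $\Gamma'$, every estimator based on the data of $\mathcal S$ has $\mathrm{MSD}(W)\ge\mu\mathcal V(\Gamma)-O(\mu^2)$, even if it is centralized and knows the model.

Thus $\mu\mathcal V(\Gamma)$ is the first-order minimax error over all drift models with the given statistics on the links. One algorithm attains it for every such class.

**Theorem 2 (Unknown clusters).** Let Assumptions 1–4 hold with $\mathcal S$ equal to a cluster whose minimizer has increment covariance $\mu^2\Gamma_c$, where $\Gamma_c\succ0$. Put $W_c=\sum_{k\in\mathcal S}W_k$ and $P_c=P(\Gamma_c,W_c)$. With the choice (6), every $k\in\mathcal S$ satisfies
$$\limsup_{\mu\to0}\ \mu^{-1}\mathrm{MSD}_k\le\mathrm{Tr}(P_c).\tag{8}$$
In the Gaussian model, every estimator based on the data of the cluster has $\mathrm{MSD}_k\ge\mu\,\mathrm{Tr}(P_c)-O(\mu^2)$.

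Theorem 2 applies to all clusters simultaneously. Other minimizers may approach, cross, or shadow that of the cluster, and most neighbors of a regular agent may be malicious. In the Gaussian model, no diffusion strategy that knows the cluster does better to first order, whatever its step-sizes and combination weights.

For the last result, take the Gaussian model with $M=1$ and two agents that form a cluster with $\Gamma_c>0$. Fix $i\ge2$. Let $\sigma_1^2>\sigma_2^2$ be the minimum mean-square errors for estimating $w^o_{1,i}$ from the past data of agent 1 and of both agents, respectively.

**Theorem 3 (Time averaging is necessary).** Let $0<\delta<1/e$. Suppose an estimator of $w^o_{1,i}$ from the past data has mean-square error at most $\sigma_2^2+\delta(\sigma_1^2-\sigma_2^2)$. Then adding a suitable deterministic sequence to the minimizer of agent 2 raises its mean-square error to at least
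$$\sigma_2^2+\big(\sqrt{\ln(1/\delta)}-1\big)^2(\sigma_1^2-\sigma_2^2).$$

For $\delta<e^{-4}$, this is worse than not cooperating. Any nearly efficient method can therefore be misled at a given instant. Theorem 2 shows that the harm need not persist on average.

## V. Mean-Square-Error Analysis

### A. Block Measurements

Let $w_t=w^o_{t\tau}$, $\omega_t=w_{t+1}-w_t$, $\tilde x_t=w_t-x_t$, and $\mathbb G_t=\mathbb F_{t\tau}$. Set $w_{-1}=w_0$. The vectors $w_t$, $x_t$, and $\phi_{k,t}$ are $\mathbb G_t$-measurable. The first lemma uses the averaging identity of Polyak and Juditsky [17] to turn (3) into a measurement of $w_t$.

**Lemma 1 (Measurement model).** For small $\mu$, we can write
$$z_t=w_t+v_t+r_t,\tag{9}$$
where $\mathbb E[v_t\mid\mathbb G_t]=\mathbb E[\omega_t\mid\mathbb G_t]=0$, $\mathbb E\,v_t\omega_t^{\mathsf T}=0$, and $\mathbb E\,\omega_t\omega_t^{\mathsf T}=\tau\mu^2\Gamma$. For all large $t$,
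$$\mathbb E\,v_tv_t^{\mathsf T}\preceq\tau^{-1}\big(W^{-1}+O(\nu^{\gamma/2})I\big),\qquad \mathbb E\|r_t\|^2=O(\mu^{8/7}).$$
Moreover, $z_0$ and the increments $z_t-z_{t-1}$ have fourth moments bounded uniformly in $t$.

*Proof:* See Appendix A. ∎

### B. Individual Regret

**Lemma 2 (No regret).** For fixed $\mu$, every $k\in\mathcal S$, and every deterministic matrix $\Theta$,
$$\sum_{t<T}\mathbb E\|z_{k,t}-x_{k,t}\|^2\le\sum_{t<T}\mathbb E\|z_{k,t}-\Theta\phi_{k,t}\|^2+O\big(\sqrt{T\ln T}\big).\tag{10}$$
Also, $\mathbb E\|x_{k,t}\|^2$ grows at most polynomially with $t$.

*Proof:* See Appendix B. ∎

The second statement allows us to treat the regular agents of other clusters as outsiders. Nothing else about rule (5) is used below, so any causal rule with these two properties has the same guarantees.

### C. From Individual Regret to Network Error

We now compare the network with an estimate $p_t$ that no agent may be able to compute. It suffices that the agents can evaluate the rows of a linear system that $p_t$ solves.

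**Lemma 3 (Domination).** Let $D\succ0$ be symmetric and local, and let $c=\|D\|$. Suppose that, for each $k\in\mathcal S$, the $k$th block of $Dp_t$ is a fixed linear function of $\phi_{k,t}$. Define
$$\tilde p_t=w_t-p_t,\qquad \hat x_t=x_{t-1}-c^{-1}D(x_{t-1}-p_t).$$
Then
$$\sum_{t<T}\mathbb E\big(\|\tilde x_t\|_D^2-\|\tilde p_t\|_D^2\big)\le\sum_{t<T}\mathbb E\Big(c\|\omega_{t-1}\|^2+2\tilde x_{t-1}^{\mathsf T}(cI-D)\omega_{t-1}+2c\,r_t^{\mathsf T}(x_t-\hat x_t)\Big)+o(T).\tag{11}$$

*Proof:* Since $D$ is local, $\hat x_{k,t}$ is a fixed linear function of $\phi_{k,t}$ that gives no weight to outsiders. Apply (10) with this comparator, sum over $k\in\mathcal S$, and substitute (9). The terms linear in $v_t$ that do not cancel have zero mean, because $x_t-\hat x_t$ is $\mathbb G_t$-measurable. Hence
$$\sum_{t<T}\mathbb E\|\tilde x_t\|^2\le\sum_{t<T}\mathbb E\big(\|w_t-\hat x_t\|^2+2r_t^{\mathsf T}(x_t-\hat x_t)\big)+o(T).\tag{12}$$
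Next,
$$w_t-\hat x_t=(I-D/c)(\tilde x_{t-1}+\omega_{t-1})+(D/c)\tilde p_t .\tag{13}$$
In an eigenbasis of $D$, each coordinate of (13) is a convex combination. Convexity of the square gives
$$\|w_t-\hat x_t\|^2\le\|\tilde x_{t-1}+\omega_{t-1}\|^2_{I-D/c}+c^{-1}\|\tilde p_t\|_D^2 .$$
Insert this into (12) and expand the first square. Then use
$$\sum_{t<T}\|\tilde x_{t-1}\|^2_{I-D/c}\le\|w_0\|^2+\sum_{t<T}\big(\|\tilde x_t\|^2-c^{-1}\|\tilde x_t\|_D^2\big).$$
The sums of $\mathbb E\|\tilde x_t\|^2$ cancel, and multiplication by $c$ yields (11). ∎

### D. Emulating a Centralized Recursion

Let $B$ be any local matrix, not necessarily symmetric, and put $K=D^{-1}B$. We would like the network to behave like the centralized recursion $x\leftarrow x+K(z-x)$. To this end, choose
$$p_t=\bar x_t+\beta^{-1}K(\bar z_t-\bar x_t).\tag{14}$$
Then $Dp_t=D\bar x_t+\beta^{-1}B(\bar z_t-\bar x_t)$, so Lemma 3 applies.

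**Lemma 4 (Energy inequality).** Let $0<\beta\le1$. Suppose $\mathbb E\,\omega_t\omega_t^{\mathsf T}=\Omega$ and $\mathbb E\,v_tv_t^{\mathsf T}\preceq V$ for large $t$. If $\Psi=B+B^{\mathsf T}-\beta^{-1}B^{\mathsf T}D^{-1}B\succeq0$, then
$$[\![\tilde x]\!]_\Psi^2\le\mathrm{Tr}(D\Omega)+\mathrm{Tr}(D^{-1}BVB^{\mathsf T})+\beta\|D\|\,\mathrm{Tr}(\Omega)+\mathcal E,\tag{15}$$
where $\mathcal E=0$ if $r_t\equiv0$, and otherwise
$$\mathcal E=2[\![r]\!]\big(\beta\|D\|\,[\![x-\hat x]\!]+\|B\|\,[\![\tilde p]\!]\big).$$

*Proof:* By (4), $p_{t+1}=(1-\beta)p_t+\beta x_t+K(z_t-x_t)$. Therefore
$$\tilde p_{t+1}=m_t+\xi_t-Kr_t,\qquad m_t=(1-\beta)\tilde p_t+\beta(I-K/\beta)\tilde x_t,\qquad \xi_t=\omega_t-Kv_t .\tag{16}$$
Expanding $\|\tilde p_{t+1}+Kr_t\|_D^2=\|m_t+\xi_t\|_D^2$ and using $\mathbb E[\xi_t\mid\mathbb G_t]=0$, we get
$$\mathbb E\|\tilde p_{t+1}\|_D^2\le\mathbb E\|m_t\|_D^2+\mathbb E\|\xi_t\|_D^2-2\,\mathbb E\,\tilde p_{t+1}^{\mathsf T}Br_t .$$
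By convexity,
$$\|m_t\|_D^2\le(1-\beta)\|\tilde p_t\|_D^2+\beta\|(I-K/\beta)\tilde x_t\|_D^2=(1-\beta)\|\tilde p_t\|_D^2+\beta\|\tilde x_t\|_D^2-\|\tilde x_t\|_\Psi^2 .$$
Summing over $t$ gives
$$\sum_{t<T}\mathbb E\|\tilde x_t\|_\Psi^2\le\beta\sum_{t<T}\mathbb E\big(\|\tilde x_t\|_D^2-\|\tilde p_t\|_D^2\big)+\sum_{t<T}\mathbb E\big(\|\xi_t\|_D^2-2\tilde p_{t+1}^{\mathsf T}Br_t\big)+\mathbb E\|\tilde p_0\|_D^2 .$$
Bound the first sum on the right by (11), whose middle term has zero mean. Since $v_t$ and $\omega_t$ are uncorrelated, $\mathbb E\|\xi_t\|_D^2$ is eventually at most the sum of the first two traces in (15). Divide by $T$, apply the Cauchy–Schwarz inequality to the terms containing $r_t$, and let $T\to\infty$. ∎

### E. Steady-State MSE Performance

**Theorem 4 (Performance bound).** Let $D\succ0$ be symmetric and local, and let $B$ be local with $B+B^{\mathsf T}\succ0$. Under Assumptions 1–4 and the choice (6),
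$$\limsup_{\mu\to0}\ \mu^{-1}\mathrm{MSD}(B+B^{\mathsf T})\le\mathrm{Tr}(D\Gamma)+\mathrm{Tr}\big(D^{-1}BW^{-1}B^{\mathsf T}\big).\tag{17}$$

*Proof:* See Appendix C. ∎

The matrices $D$ and $B$ appear only in the analysis. We are free to choose them with full knowledge of the model.

## VI. Optimality Analysis

### A. The Centralized Limit

The following bound is classical in adaptive tracking [18].

**Lemma 5 (Centralized limit).** In the Gaussian model, every causal estimator based on the data of $\mathcal S$ satisfies, for all $\Sigma\succeq0$,
$$\mathrm{MSD}(\Sigma)\ge\mu\,\mathrm{Tr}\big(\Sigma P(\Gamma,W)\big)-\tfrac12\mu^2\,\mathrm{Tr}(\Sigma\Gamma).$$

*Proof:* A gradient at any point is equivalent to the observation $w^o_{k,i}-H_k^{-1}s_{k,i}$, whose noise has covariance $W_k^{-1}$. Multiply by $W^{1/2}$ and rotate to an eigenbasis of $\mu^2W^{1/2}\Gamma W^{1/2}$. This produces independent scalar random walks observed in unit noise. For increment variance $g$, the Kalman filtering variance converges to
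$$\tfrac12\big(\sqrt{g^2+4g}-g\big)\ge\sqrt g-g/2 .$$
The error second-moment matrix of any estimator dominates that of the conditional mean. Transforming back and using (1) gives the claim. ∎

### B. Arbitrary Task Relations

The next lemma is an analogue of Dempster's covariance selection [19], with the trace of the square root in place of the log-determinant.

**Lemma 6 (Duality).** With the infimum taken over symmetric local $D\succ0$,
$$\inf_D\big\{\mathrm{Tr}(D\Gamma)+\mathrm{Tr}(D^{-1}W)\big\}=2\mathcal V(\Gamma).\tag{18}$$
If $\Gamma\succ0$, then $\mathcal V(\Gamma)=\mathrm{Tr}(WP(\Gamma,W))$ if, and only if, $P(\Gamma,W)^{-1}$ is local.

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* Take $B=W$ in (17), minimize over $D$, and use (18). This gives (7). The converse is Lemma 5 with $\Sigma=W$ and drift matrix $\Gamma'$. ∎

### C. Clusters

*Proof of Theorem 2:* Let $U=\mathbb 1_n\otimes I_M$, so that $\Gamma=U\Gamma_cU^{\mathsf T}$. Let $L$ be the Laplacian of the cluster, Kronecker-multiplied by $I_M$. Connectedness gives $\ker L=\mathrm{range}(U)$.

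The matrix $K_c=P_cW_c$ has positive eigenvalues, so some $Y\succ0$ solves
$$YK_c+K_c^{\mathsf T}Y=I_M .$$
Multiply by $P_c$, take traces, and use $K_cP_c=\Gamma_c$. This shows that $2\,\mathrm{Tr}(Y\Gamma_c)=\mathrm{Tr}(P_c)$. Now choose the local matrices
$$B=\mathrm{diag}\{YP_cW_\ell\}+\eta_1L,\qquad D=n^{-1}(I_n\otimes Y)+\eta_2L .$$

Fix $k$ and $0<\delta<1$, and let $E_k$ be the projection onto the $k$th block. Since $U^{\mathsf T}BU=YK_c$,
$$U^{\mathsf T}\big(B+B^{\mathsf T}-(1-\delta)E_k\big)U=\delta I_M .$$
A symmetric matrix that is positive definite on $\ker L$ becomes positive definite when a large multiple of $L$ is added (Finsler's lemma). We can therefore fix $\eta_1$ so that $B+B^{\mathsf T}\succ(1-\delta)E_k$.

For every $\eta_2\ge0$, we have $\mathrm{Tr}(D\Gamma)=\mathrm{Tr}(Y\Gamma_c)$. As $\eta_2\to\infty$, diagonalizing the Laplacian shows that $D^{-1}\to UY^{-1}U^{\mathsf T}$. Also $U^{\mathsf T}B=YP_cU^{\mathsf T}W$. Hence
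$$\mathrm{Tr}\big(D^{-1}BW^{-1}B^{\mathsf T}\big)\to\mathrm{Tr}(P_cW_cP_cY)=\mathrm{Tr}(Y\Gamma_c).$$
The left side of (17) does not depend on $\eta_2$. It follows that
$$(1-\delta)\limsup_{\mu\to0}\mu^{-1}\mathrm{MSD}_k\le2\,\mathrm{Tr}(Y\Gamma_c)=\mathrm{Tr}(P_c).$$
Letting $\delta\to0$ proves (8).

Finally, $UP_cU^{\mathsf T}$ solves $PWP=\Gamma$, so it equals $P(\Gamma,W)$. The lower bound is Lemma 5 with $\Sigma=E_k$. ∎

### D. Instantaneous Performance

*Proof of Theorem 3:* We use a change of measure in the manner of Brown and Low [20]. Let $Z$ collect the past observations of both agents, in the form used in Lemma 5. Let $m_1(Z)$ and $m_2(Z)$ be the conditional means of $w^o_{1,i}$ given the observations of agent 1 and of both agents. Put $\Delta=\sigma_1^2-\sigma_2^2$.

The linear statistic $\chi=(m_2-m_1)/\sqrt\Delta$ is standard Gaussian and uncorrelated with the observations of agent 1. For $\theta>0$, the shifted vector
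$$Z'=Z+\theta\,\mathbb E[Z\chi]$$
therefore differs from $Z$ only in the entries of agent 2. It is the data produced by a deterministic offset to that agent's minimizer. Its likelihood ratio with respect to $Z$ is $e^{\theta\chi-\theta^2/2}$, and $m_2(Z')=m_2(Z)+\theta\sqrt\Delta$.

Write the estimator as $m_2+\sqrt\Delta f$. The hypothesis says that $\mathbb Ef(Z)^2\le\delta$. By the Cauchy–Schwarz inequality, $|\mathbb Ef(Z')|\le\sqrt\delta\,e^{\theta^2/2}$, which equals one for $\theta^2=\ln(1/\delta)$. Since $w^o_{1,i}-m_2(Z)$ is independent of $Z$, the error under the offset is
$$\sigma_2^2+\Delta\,\mathbb E\big(f(Z')+\theta\big)^2\ge\sigma_2^2+\Delta(\theta-1)^2 .\qquad∎$$

## VII. Examples and Fixed Step-Size Results

### A. Relations Other Than Clusters

Take $M=1$, $W=I$, and all agents regular.

*Projections of one target.* Place $N\ge3$ agents on a ring. Agent $k=0,\dots,N-1$ tracks the projection of one standard planar random walk onto the direction at angle $\pi k/N$. No two agents share a minimizer, so clustering gains nothing, and optimal non-cooperative filters have total error $N\mu$ to first order.

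Write any link-equivalent covariance as the Gram matrix of unit vectors $u_0,\dots,u_{N-1}$, and set $u_N=-u_0$. Consecutive vectors make the angle $\pi/N$. The broken geodesic through them has length $\pi$ and joins antipodal points, so it is a great semicircle. Thus $\Gamma$ is the only completion. Its nonzero eigenvalues are $N/2$ and $N/2$, and so $\mathcal V(\Gamma)=\sqrt{2N}$. The network attains the centralized optimum.

*Smooth tasks.* Suppose $\Gamma=(I+L)^{-2}$ for an unknown weighted Laplacian $L$ of the graph. Then $P^{-1}=I+L$ is local. By Lemma 6, the network again attains the centralized optimum.

*A relation that the links do not reveal.* On a path of three agents, let the two ends share a minimizer and let the middle one drift independently, all with unit variance. Then $\mathcal V(\Gamma)=3$, while the centralized value is $1+\sqrt2$. Theorem 1 is a minimax statement, and it does not promise the centralized value for every $\Gamma$.

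### B. Networks of Arbitrary Size

When $J_{k,i}(w)=\frac12\|w-w^o_{k,i}\|^2$, each gradient supplies a *direct measurement* $z_t=w_t+v_t$. We may then skip (3), take $\tau=1$, and use any $\beta\in(0,1]$. We assume here that the noise has conditional mean zero, and that the noise and drift increments have bounded fourth moments. Lemmas 2 and 3 then hold with $r_t=0$. So does Lemma 4 when the drift is as in Assumption 3.

**Corollary 1.** Let $\mathcal S$ be a cluster with direct measurements, drift as in Assumption 3, $\mathbb E\,v_tv_t^{\mathsf T}=\sigma_v^2I$, and $\Omega=\sigma_\omega^2UU^{\mathsf T}$. Let $A$ be any symmetric stochastic combination matrix on the cluster with eigenvalues $\lambda_j\in[1/2,1]$. Then $[\![\tilde x]\!]^2$ is at most $8$ times the steady-state total MSD of adapt-then-combine diffusion over the known cluster with matrix $A$ and step-size $\beta$. This holds for all $n$, $\beta$, $\sigma_v$, and $\sigma_\omega$.

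*Proof:* Both sides of the comparison below scale with $M$, so take $M=1$. The diffusion error obeys $e_{t+1}=A((1-\beta)e_t-\beta v_t)+\omega_t$. Its steady-state total MSD is
$$\frac{n\sigma_\omega^2}{1-(1-\beta)^2}+\sum_j\frac{\beta^2\sigma_v^2\lambda_j^2}{1-(1-\beta)^2\lambda_j^2}\ \ge\ \frac{n\sigma_\omega^2}{2\beta}+\frac18\sum_j\frac{\beta^2\sigma_v^2}{\beta+1-\lambda_j}.$$
In Lemma 4, take $D=I+(I-A)/\beta$ and $B=\beta I$. Then $\Psi\succeq\beta I$ and $\beta\|D\|\le3/2$, so
$$[\![\tilde x]\!]^2\le\frac{5n\sigma_\omega^2}{2\beta}+\sum_j\frac{\beta^2\sigma_v^2}{\beta+1-\lambda_j}.\qquad∎$$

### C. Arbitrary Trajectories

Lemma 3 does not use the random-walk model. It therefore gives a guarantee for any adapted trajectories.

**Corollary 2.** Consider direct measurements. Let $L$ be any weighted Laplacian on the links of $\mathcal S$, and let $D=I+L$. Let $p_t$ minimize $\|p-\bar z_t\|^2+p^{\mathsf T}Lp$. Then
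$$[\![\tilde x]\!]_D\le[\![w-p]\!]_D+3\|D\|\,[\![\omega]\!].$$

*Proof:* Comparison with $\bar z_t$ in (10) shows that $[\![\tilde x]\!]\le[\![w-\bar z]\!]<\infty$. Since $Dp_t=\bar z_t$, Lemma 3 applies. With $c=\|D\|\ge1$, it gives
$$[\![\tilde x]\!]_D^2\le[\![\tilde p]\!]_D^2+c[\![\omega]\!]^2+2c[\![\tilde x]\!]_D[\![\omega]\!].$$
Solving this quadratic inequality proves the claim. ∎

The network thus competes with all Laplacian-regularized estimates at once, without knowing their weights.

## VIII. Conclusions

Agents that regress their own data on their neighbors' messages exploit, optimally to first order, every relation among the tasks that the link statistics imply. For connected clusters, this removes the need for thresholds, separation, and the detection of malicious neighbors.

The exact constants are proved for random-walk drift, fixed task relations, and fixed curvature at the minimizers. The limits are taken first in time and then in $\mu$. The approach to the second limit is slow under (6), and we have not tried to optimize it or to evaluate it by simulation. Sharp second-order terms, and costs that are strongly convex only in aggregate, remain open.

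## Appendix A: Proof of Lemma 1

By the mean-value theorem, $\tilde y_{i+1}=b_i+\zeta_i$. Here $b_i$ is $\mathbb F_i$-measurable with $\|b_i\|\le(1-\nu\lambda_L)\|\tilde y_i\|$ for $\nu\le1/\lambda_U$, and $\zeta_i=\nu s_i+q_i$ has conditional mean zero. Since $\mu\le\nu$,
$$\mathbb E[\|\zeta_i\|^4\mid\mathbb F_i]=O(\nu^4)\,(1+\|\tilde y_i\|^4).$$
The inequality
$$\|b+\zeta\|^4\le\|b\|^4+4\|b\|^2b^{\mathsf T}\zeta+8\|b\|^2\|\zeta\|^2+3\|\zeta\|^4$$
then yields, for a constant $C$,
$$\mathbb E\|\tilde y_{i+1}\|^4\le(1-\nu\lambda_L+C\nu^2)\,\mathbb E\|\tilde y_i\|^4+C\nu^2\,\mathbb E\|\tilde y_i\|^2+C\nu^4 .$$
Use $C\nu^2\|\tilde y\|^2\le\frac14\nu\lambda_L\|\tilde y\|^4+C^2\nu^3/\lambda_L$. For small $\nu$, the right side is at most $(1-\nu\lambda_L/2)\mathbb E\|\tilde y_i\|^4+O(\nu^3)$. Hence $\mathbb E\|\tilde y_i\|^4$ is bounded, and it is $O(\nu^2)$ for large $i$. Since $y_i=w_i^o-\tilde y_i$, the claim on the fourth moments of $z_0$ and $z_t-z_{t-1}$ follows.

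Let $H=\mathrm{diag}\{H_k\}$. The stacked stochastic gradient equals $-H\tilde y_i+\rho_i+s_i$, where $\|\rho_i\|\le\frac12\kappa_H\|\tilde y_i\|^2$. Write $\langle\cdot\rangle_t$ for the average over block $t$. Summing (3) over the block gives (9) with
$$v_t=-H^{-1}\langle s\rangle_t,\qquad r_t=\big(\langle w^o\rangle_t-w_t\big)-H^{-1}\langle\rho\rangle_t-H^{-1}\frac{y_{(t+1)\tau}-y_{t\tau}}{\nu\tau}.$$
For large $t$, the three terms of $r_t$ have root-mean-square values
$$O(\mu\sqrt\tau),\qquad O(\nu),\qquad O\big((\sqrt\nu+\mu\sqrt\tau)/(\nu\tau)\big).$$
Each is $O(\mu^{4/7})$ by (6).

The sequence $s_0,q_0,s_1,q_1,\dots$ consists of martingale differences. This gives the stated conditional means, the orthogonality of $v_t$ and $\omega_t$, and the covariance of $\omega_t$. Finally, $\mathbb E\|\tilde y_i\|^\gamma=O(\nu^{\gamma/2})$ for large $i$, and Assumption 2 gives the covariance bound for $v_t$.

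## Appendix B: Proof of Lemma 2

We reproduce the argument of [15], [16] and then take expectations. Drop the index $k$. Let $u_t$ and $\hat u_t$ be corresponding coordinates of $z_t-\bar z_t$ and $x_t-\bar z_t$. Put
$$G_t=I+\sum_{j\le t}\phi_j\phi_j^{\mathsf T},\qquad b_t=\sum_{j\le t}u_j\phi_j,\qquad h_t=\phi_t^{\mathsf T}G_t^{-1}\phi_t\in[0,1),$$
so that $\hat u_t=b_{t-1}^{\mathsf T}G_t^{-1}\phi_t$. The matrix inversion lemma gives
$$b_t^{\mathsf T}G_t^{-1}b_t-b_{t-1}^{\mathsf T}G_{t-1}^{-1}b_{t-1}=2u_t\hat u_t+h_tu_t^2-\frac{\hat u_t^2}{1-h_t}.$$
Also,
$$\min_\theta\Big\{\|\theta\|^2+\sum_{t<T}(u_t-\theta^{\mathsf T}\phi_t)^2\Big\}=\sum_{t<T}u_t^2-b_{T-1}^{\mathsf T}G_{T-1}^{-1}b_{T-1}.\tag{19}$$
Combining the two identities, we get for every $\theta$
$$\sum_{t<T}(u_t-\hat u_t)^2\le\sum_{t<T}(u_t-\theta^{\mathsf T}\phi_t)^2+\|\theta\|^2+\sum_{t<T}h_tu_t^2 .\tag{20}$$

The recursion
$$z_{t+1}-\bar z_{t+1}=(1-\beta)(z_t-\bar z_t)+(z_{t+1}-z_t)$$
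and Lemma 1 show that $\mathbb Eu_t^4$ is bounded. The Cauchy–Schwarz inequality and the nonnegativity of (19) give
$$\hat u_t^2\le b_{t-1}^{\mathsf T}G_{t-1}^{-1}b_{t-1}\le\sum_{j<t}u_j^2 ,$$
whatever the regressors are. The messages of regular agents therefore grow at most polynomially in mean square. By Assumption 4, so do all regressors.

Since $h_t=1-\det G_{t-1}/\det G_t$, Jensen's inequality yields
$$\mathbb E\sum_{t<T}h_t\le\mathbb E\ln\det G_{T-1}=O(\ln T).$$
Using $h_t^2\le h_t$ and the Cauchy–Schwarz inequality, the last sum in (20) has mean $O(\sqrt{T\ln T})$. Sum (20) over the coordinates. Because $\bar z_{k,t}$ is part of $\phi_{k,t}$, the comparators obtained in this way include every $\Theta\phi_{k,t}$.

## Appendix C: Proof of Theorem 4

Let $\epsilon=\mu\tau$. By (6), $\epsilon\sim\mu^{1/7}$ and $\beta/\epsilon\sim\mu^{-1/56}$. Apply Lemma 4 with $\epsilon B$ in place of $B$, and with
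$$\Omega=\epsilon\mu\Gamma,\qquad V=(\mu/\epsilon)\big(W^{-1}+o(1)I\big).$$
Since $\epsilon/\beta\to0$, we have $\Psi\succeq(1-o(1))\,\epsilon\,(B+B^{\mathsf T})$. Division of (15) by $\epsilon\mu$ gives
$$(1-o(1))\,\mu^{-1}[\![\tilde x]\!]^2_{B+B^{\mathsf T}}\le\mathrm{Tr}(D\Gamma)+\mathrm{Tr}\big(D^{-1}BW^{-1}B^{\mathsf T}\big)+o(1)+\frac{\mathcal E}{\epsilon\mu}.\tag{21}$$

To bound $\mathcal E$, we use the following fact. If $f_{t+1}=(1-\beta)f_t+\beta g_t+\zeta_t$, where $f_0$ is square-integrable and the $\zeta_t$ are martingale differences, then
$$[\![f]\!]\le[\![g]\!]+[\![\zeta]\!]/\sqrt\beta .\tag{22}$$
This follows by superposition, using convexity for the response to $g$ and orthogonality for the response to $\zeta$.

The sequence $w_t-\bar z_t$ has this form with $g_t=-r_t$ and $\zeta_t=\omega_t-\beta v_t$. Hence
$$[\![w-\bar z]\!]=O\big(\mu^{4/7}+\sqrt{\mu\epsilon/\beta}+\sqrt{\mu\beta/\epsilon}\big)=O\big(\sqrt{\mu\beta/\epsilon}\big).$$
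Next use $\bar z_t$ as the comparator in (10). The terms involving $v_t$ have the same mean on both sides, so $[\![\tilde x+r]\!]\le[\![w-\bar z+r]\!]$. Therefore $[\![\tilde x]\!]=O(\sqrt{\mu\beta/\epsilon})$.

In (16), we now have $\|K\|=O(\epsilon)=o(\beta)$ and $[\![\xi]\!]^2=O(\epsilon\mu)$. By (22), $[\![\tilde p]\!]$ obeys the same bound as $[\![\tilde x]\!]$. So does $[\![x-\hat x]\!]$, since (13) gives
$$[\![x-\hat x]\!]\le2[\![\tilde x]\!]+[\![\omega]\!]+[\![\tilde p]\!].$$
Consequently,
$$\frac{\mathcal E}{\epsilon\mu}=O\big((\beta/\epsilon)^{3/2}\mu^{4/7-1/2}\big)=O(\mu^{5/112}).$$

It remains to pass from blocks to iterations. For $i$ in block $t$ and any $\Sigma\succeq0$,
$$\mathbb E\|w_i^o-x_t\|_\Sigma^2=\mathbb E\|\tilde x_t\|_\Sigma^2+(i-t\tau)\mu^2\,\mathrm{Tr}(\Sigma\Gamma).$$
The last term is $O(\epsilon\mu)=o(\mu)$. Together with (21), this proves (17).

## Appendix D: Proof of Lemma 6

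Replace $\Gamma$ by $W^{1/2}\Gamma W^{1/2}$ and $D$ by $W^{-1/2}DW^{-1/2}$. Since $W$ is block diagonal, this preserves locality and link-equivalence. We may therefore assume that $W=I$.

If $D$ is local and $X\succeq0$ is link-equivalent to $\Gamma$, then $\mathrm{Tr}(D\Gamma)=\mathrm{Tr}(DX)$. Hence
$$\mathrm{Tr}(D\Gamma)+\mathrm{Tr}(D^{-1})-2\,\mathrm{Tr}(X^{1/2})=\big\|D^{1/2}X^{1/2}-D^{-1/2}\big\|_F^2\ge0 .\tag{23}$$
Thus the infimum in (18) is at least $2\mathcal V(\Gamma)$.

For the reverse inequality, let $\delta>0$ and minimize
$$\mathrm{Tr}\big(D(\Gamma+\delta I)\big)+\mathrm{Tr}(D^{-1})$$
over symmetric local $D\succ0$. The sublevel sets are compact subsets of the positive definite cone, so a minimizer $D_\delta$ exists. Stationarity in every symmetric local direction says that $X_\delta=D_\delta^{-2}$ is link-equivalent to $\Gamma+\delta I$. The minimum therefore equals $2\,\mathrm{Tr}(X_\delta^{1/2})$, and it bounds the infimum in (18) from above.

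The matrices $X_\delta$ have bounded trace. As $\delta\to0$, a subsequence converges to some $X\succeq0$ that is link-equivalent to $\Gamma$. The infimum is thus at most $2\,\mathrm{Tr}(X^{1/2})\le2\mathcal V(\Gamma)$.

If $\Gamma\succ0$, the same compactness argument shows that the infimum in (18) is attained. By (23) with $X=\Gamma$, it equals $2\,\mathrm{Tr}(\Gamma^{1/2})$ exactly when $D=\Gamma^{-1/2}$ is local. In the original coordinates, this matrix is $P(\Gamma,W)^{-1}$.
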